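\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\Cb}{\overline{\mathbf{C}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Gg}{\mathcal{G}_{\mathrm{gerry}}}
\newcommand{\Ga}{\mathcal{G}_{\mathrm{all}}}
\newcommand{\ip}[1]{\langle #1\rangle}
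\newcommand{\NP}{\mathsf{NP}}
\newcommand{\BPP}{\mathsf{BPP}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\poly}{poly}

\title{The Computational Cost of Fairness with Overlapping Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fairness on all conjunctions of $M$ sensitive attributes imposes $3^M$ overlapping constraints. These constraints can be estimated from few samples, and they can permit much higher accuracy than intersectional fairness. We show that no efficient learner can guarantee this gain in accuracy unless $\NP\subseteq\BPP$. The learner may know the distribution and output any classifier. The proof rests on a new representation-independent hardness theorem: weak agnostic learning of conjunctions is $\NP$-hard, under randomized reductions, for \emph{every} hypothesis class of size $2^{O(M)}$, even if hypotheses may also consult constantly many arbitrary halfspaces. We then characterize what is tractable, for general group families and multiclass metrics. Learning the Bayes-optimal fair classifier is equivalent to computing the numerical value of a fairness violation. Competing with the best intersectionally fair classifier is equivalent to improper agnostic learning of the groups. The second problem can be easy when the first is hard.
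\end{abstract}

\section{Introduction}

Automated decisions about credit, health care and employment affect people who belong to many protected groups at once. A rule that treats each race and each gender equally can still mistreat a particular combination of the two. \citet{Kearns18} call this \emph{fairness gerrymandering}, and propose constraining every group in a rich family, with each violation weighted by the size of the group.

\citet{Yang20} compare several such families. \emph{Independent} groups fix one attribute, \emph{intersectional} groups fix all of them, and \emph{gerrymandering} groups fix any subset. They describe the Bayes-optimal fair classifier, give consistent algorithms, and show that intersectional fairness implies fairness on overlapping groups while the converse fails. Gerrymandering groups are therefore an attractive compromise: their size-weighted constraints can be estimated, and can cost less accuracy than intersectional ones. However, the existing algorithms list the groups or call an oracle that searches over them. That search is known to be hard \citep{Kearns18}, but a learner is not obliged to perform it. It might avoid naming any group, or search a larger and more convenient family, as improper learners do.

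Our aim is \emph{to determine how much accuracy an efficient learner can retain under overlapping fairness constraints.} We obtain the following.
\begin{itemize}
\item {\bf Hardness results.} It is $\NP$-hard to tell whether a classifier discriminates almost maximally on one conjunction, or is almost perfectly fair on a much larger family. The larger family may be any fixed collection of $2^{O(M)}$ rules, each with access to constantly many halfspaces (Theorem~\ref{thm:hard}). Earlier $\NP$-hardness theorems for noisy conjunctions concern specific representations.
\item {\bf Comparisons.} We prove a computational converse to the implication of \citet{Yang20}. Every finite problem has encodings on which the gerrymandering constraints cost nothing, and yet a given efficient fair learner pays the full intersectional price (Theorem~\ref{thm:converse}). For demographic parity, mixing with a coin flip is optimal in the worst case.
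\item {\bf Algorithms and statistical results.} The Bayes-optimal fair classifier is efficiently learnable exactly when violations can be efficiently measured (Theorem~\ref{thm:measure}). The intersectional optimum can be matched exactly when the groups are agnostically learnable (Theorem~\ref{thm:agnostic}).
\end{itemize}
The results separate two problems that oracle-based analyses treat together. We do not improve the running time of improper agnostic learning of conjunctions, whose complexity remains open.

\section{Problem Setup and Notation}

Matrix norms are entrywise, $\ip{\cdot,\cdot}$ is the Frobenius inner product, and $e_y$ is a standard basis vector. We identify a set with its indicator. Proofs are in the appendix.

{\bf Group notation.}
The sensitive attributes form a vector $a\in\cA\subseteq\{0,1\}^M$, and a group is a subset of $\cA$. A family $\cG$ is specified for each $M$. We write $\Gg$ for the gerrymandering groups, that is, the conjunctions of literals. We write $\Ga$ for the family of all subsets of $\cA$, that is, all unions of intersectional groups.

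{\bf Probabilistic notation.}
An instance is $X=(Z,A)$ with label $Y\in[K]$, and $\eta_y(x)=\P(Y=y\mid X=x)$. A classifier $h$ maps instances to probability vectors on $[K]$. Its confusion matrix, and its confusion matrix weighted by a function $f$ of the attributes, are
\[
\C[h]=\E\big[e_Yh(X)^\top\big],\qquad \C_f[h]=\E\big[f(A)\,e_Yh(X)^\top\big].
\]
For a group $g$, the matrix $\C_g$ is the group-specific confusion matrix multiplied by $\P(A\in g)$.

{\bf Fairness metrics.}
A fairness metric is a list of maps $\Phi_1,\dots,\Phi_J$ from $K\times K$ probability matrices to $[-1,1]^{K\times K}$. The violation of $h$ is
\[
\cV_\cG(h)=\max_{j\in[J]}\max_{g\in\cG}\big|\ip{\Phi_j(\C[h]),\C_g[h]}\big|.
\]

{\bf Performance metrics.}
The error is $\cE(h)=\psi(\C[h])$, where $\psi$ need not be linear or convex. The optimal fair error is
\[
\cE^*_\cG(\nu)=\inf\{\cE(h):\cV_\cG(h)\le\nu\}.
\]

\begin{assumption}\label{ass:metric}
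The numbers $K$, $J$ and $\rho\ge1$ are constants. The function $\psi$ and all entries of the $\Phi_j$ are $\rho$-Lipschitz in $\|\cdot\|_1$, and are computable in polynomial time on rational inputs. Moreover $\ip{\Phi_j(\C),\C}=0$ for all $j$ and $\C$.
\end{assumption}

We assume this throughout. The last condition says that the whole population, viewed as a group, has no violation. Table~\ref{tab:metrics} lists examples. The condition implies
\[
\cV_{\Ga}(h)=\tfrac12\max_j\sum_{a\in\cA}\big|\ip{\Phi_j(\C[h]),\C_{\{a\}}[h]}\big|,
\]
so we call $\cV_{\Ga}$ the \emph{intersectional violation}.

\begin{table}[h]
\centering
\caption{Size-weighted fairness metrics covered by Assumption~\ref{ass:metric}. There is one map for each $u,v\in[K]$, and $+$ denotes summation over an index.}
\label{tab:metrics}
\begin{tabular}{ll}
\toprule
Fairness metric & $\Phi(\C)_{y,l}$\\\midrule
Demographic parity & $\one[l=v]-\C_{+,v}$\\
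Equalized odds & $\one[y=u]\,(\C_{u,+}\one[l=v]-\C_{u,v})$\\
Predictive parity & $\one[l=v]\,(\C_{+,v}\one[y=u]-\C_{u,v})$\\\bottomrule
\end{tabular}
\end{table}

In \emph{binary demographic parity} the labels are $0$ and $1$, the error is the misclassification rate, and $h(x)$ denotes the probability of predicting $1$. Then $\cV_\cG(h)=\max_g|\mathrm{Cov}(g(A),h(X))|\le1/4$.

{\bf Learners.}
We allow the output and the benchmark to be constrained on different families.

\begin{definition}
A \emph{$(\cG,\cG')$-learner} receives $\nu,\varepsilon,\delta$, independent samples, and an oracle for $\eta$. Whenever $\cE^*_{\cG'}(\nu)<\infty$, it returns with probability at least $1-\delta$ a classifier satisfying
\[
\cV_\cG(h)\le\nu+\varepsilon,\qquad \cE(h)\le\cE^*_{\cG'}(\nu)+\varepsilon.
\]
It is \emph{efficient} if training, and sampling a prediction, take time polynomial in $M$, $1/\varepsilon$, $1/\delta$ and the bit length of its inputs and oracle answers.
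\end{definition}

Supplying $\eta$ isolates the cost of fairness from that of regression. Remark~\ref{rem:plugin} covers an estimated $\eta$.

\section{Bayes-Optimal Classifiers}

Enlarging a hypothesis class often removes the hardness of optimizing over it. We rule out a broad range of such enlargements at once.

\begin{definition}
Let $L\ge1$ be an integer. A family of groups on $\{0,1\}^M$ is \emph{$L$-simple} if there is a set $\cF$ of at most $e^{LM}$ Boolean functions on $\{0,1\}^{M+L}$ such that every group has the form
\[
g(a)=F\big(a,t_1(a),\dots,t_L(a)\big),
\]
where $F\in\cF$ and $t_1,\dots,t_L$ are halfspaces with arbitrary real weights.
\end{definition}

Examples are the conjunctions, the Boolean functions of constantly many halfspaces, and the rules described by $LM$ bits in any fixed language. No bound is placed on the time needed to evaluate $F$.

\begin{theorem}\label{thm:hard}
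For every $\xi>0$ there is an integer $k$ such that the following holds for every $L$. A randomized polynomial-time algorithm maps a 3-CNF formula to two explicitly listed distributions $Q_0,Q_1$ on vectors in $\{0,1\}^M$ with exactly $k$ ones. The dimension $M$ does not depend on the coins and is at least the length of the formula.
\begin{enumerate}
\item[(a)] If the formula is satisfiable, some conjunction $g$ has $Q_0(g)\ge1-\xi$ and $Q_1(g)\le\xi$.
\item[(b)] If it is unsatisfiable, and $\cG'$ is any $L$-simple family fixed before the coins are tossed, then with probability at least $1-e^{-M}$ every $g\in\cG'$ has $|Q_0(g)-Q_1(g)|\le\xi$.
\end{enumerate}
\end{theorem}

Label the samples of $Q_0$ positive and those of $Q_1$ negative, and mix them equally. It follows that, unless $\NP\subseteq\BPP$, no efficient algorithm with efficiently evaluable hypotheses in an $L$-simple family guarantees accuracy $1/2+\xi$, even when a conjunction has accuracy $1-\xi$.

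The reduction shares a bit among $k$ parties so that an OR of the correct shares recovers it. Each party reports its shares by naming a position in a random table, and these positions are the attributes. A conjunction can use one column of each table. A rule with $O(M)$ bits of description knows only $O(1)$ bits per table entry, and a halfspace can be approximately evaluated from $O(1)$ bits per party. We show that so little information reveals the shared bit only if it can be decoded into a good solution of a Label Cover instance.

\subsection{Efficient overlapping group fairness costs as much as intersectional fairness}

Let $P_0$ be a fixed distribution of $(z,c,y)$ with finite support and rational probabilities, where $c\in[m]$ names an intersectional group. Let $\cE_{\mathrm{int}}(\nu)$ be its optimal error subject to violation at most $\nu$ on all subsets of $[m]$. An \emph{encoding} of $P_0$ adds a sensitive vector $a\in\{0,1\}^M$ whose conditional law depends only on $c$. Classifiers see $(z,c,a)$, and groups are defined by $a$.

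\begin{theorem}\label{thm:converse}
Fix the metrics, $P_0$, $\nu\ge0$, $\varepsilon>0$ and $L$, with $\cE_{\mathrm{int}}(\nu+\varepsilon)<\infty$. Fix an $L$-simple family $\cG'$ in each dimension. Suppose that a randomized polynomial-time algorithm, given any encoding of $P_0$ as an explicit table, returns with probability at least $0.9$ an efficiently evaluable classifier $h$ with $\cV_{\Gg}(h)\le\nu$. Unless $\NP\subseteq\BPP$, there are infinitely many encodings on which both of the following hold.
\begin{enumerate}
\item[(i)] An unconstrained Bayes-optimal classifier has violation at most $\varepsilon$ on $\Gg\cup\cG'$.
\item[(ii)] With probability greater than $1/2$, the output has $\cE(h)\ge\cE_{\mathrm{int}}(\nu+\varepsilon)-\varepsilon$.
\end{enumerate}
In these encodings the number of ones in $a$ is bounded by a constant depending only on $m$ and $\varepsilon$.
\end{theorem}

\begin{corollary}\label{cor:dp}
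Consider binary demographic parity, with constants $\nu\in[0,1/4]$ and $\varepsilon>0$. Call an instance \emph{benign} if a classifier with zero error has $\cV_{\Gg}\le\varepsilon$. An efficient algorithm can always ensure $\cV_{\Gg}\le\nu$ and attain error $1/2-2\nu$ on benign instances. Unless $\NP\subseteq\BPP$, none can always ensure $\cV_{\Gg}\le\nu$ and attain error below $1/2-2\nu-\varepsilon$ on benign instances, each with probability $0.9$. In particular, there is then no efficient $(\Gg,\Gg)$-learner.
\end{corollary}

\section{Algorithms}

We now turn to positive results. Put $\tau=\varepsilon/(40\rho)$, where $\varepsilon\le1$. We guess the optimal confusion matrix from a $\tau$-net of the probability matrices in $\|\cdot\|_1$. The net has size $\poly(1/\tau)$. For a guess $\Cb$, define
\[
r^h_j(x)=\eta(x)^\top\Phi_j(\Cb)\,h(x)\in[-1,1].
\]
Then $\E[g\,r^h_j]=\ip{\Phi_j(\Cb),\C_g[h]}$ is linear in $h$. We need an oracle that, given a function $r$ with values in $[-1,1]$, returns a \emph{test} $p$ with values in $[-1,1]$ such that
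\begin{equation}\label{eq:oracle}
\E[p\,r]\ge\max_{g\in\cG}|\E[g\,r]|-|\E r|-\tau.
\end{equation}
We give two constructions. The tests that an oracle can return determine which benchmark can be matched.

\subsection{The Measurement Oracle}

A \emph{meter} for $\cG$ receives a list $(a_i,q_i)_{i\le N}$ with $a_i\in\cA$ and $q_i\in[0,1]$. With probability at least $2/3$ it returns, to within a requested accuracy $\alpha$, the demographic parity violation
\[
U_\cG(q)=\max_{g\in\cG}\Big|\frac1N\sum_{i=1}^Ng(a_i)(q_i-\bar q)\Big|,
\]
where a bar denotes the average over the list. It is efficient if it runs in time polynomial in its input length and $1/\alpha$. A meter reports only a number and need not identify a group.

\begin{lemma}\label{lem:meter}
Given an efficient meter and a list of $N$ instances, one can find a test satisfying \eqref{eq:oracle} for the uniform distribution on the list. The test is a vector $p_i=\pm(g(a_i)-\bar g)$ for some $g\in\cG$. The procedure fails with probability at most $\delta$ and takes time polynomial in its input length, $1/\tau$ and $1/\delta$.
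\end{lemma}

\subsection{The Agnostic Learning Oracle}

An \emph{agnostic learner} for $\cG$ receives samples from any distribution on $\cA\times\{0,1\}$. With probability at least $2/3$ it returns a Boolean function $f$ whose error exceeds that of the best $g\in\cG$ by at most $\alpha$. The function $f$ need not belong to $\cG$.

Draw a label equal to $1$ with probability $(1+r(X))/2$. The error of $f$ is then a constant minus $\E[f\,r]$. Run the learner for $r$ and for $-r$ with $\alpha=\tau/3$, amplify its confidence, and compare the two results on fresh samples. This gives a test $p=\pm f$ satisfying \eqref{eq:oracle} for the population distribution.

\subsection{A General Group-Fair Classification Algorithm}

Algorithm~\ref{alg:main} applies multiplicative weights separately at every instance. Hats denote estimates with error at most $\tau$, measured in $\|\cdot\|_1$ for matrices.

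\begin{algorithm}[h]
\caption{Fair classification with target confusion matrix $\Cb$}\label{alg:main}
$h(x)\gets(1/K,\dots,1/K)$\;
\For{$t=1,\dots,\lfloor\tau^{-2}\ln K\rfloor+1$}{
 obtain a test $p_j$ for $r^h_j$, for every $j\in[J]$\;
 \uIf{$\|\widehat\C[h]-\Cb\|_1>5\tau$}{$w(x)\gets\sgn(\widehat\C[h]-\Cb)^\top\eta(x)$\;}
 \uElseIf{$\widehat\E[p_jr^h_j]>\nu+7\rho\tau$ for some $j$}{$w(x)\gets p_j(a)\,\Phi_j(\Cb)^\top\eta(x)$\;}
 \Else{\Return $h$\;}
 multiply each $h_l(x)$ by $1-\tau w_l(x)$ and normalize over $l$\;
}
\Return failure\;
\end{algorithm}

With the agnostic learning oracle we run it on the population. With the measurement oracle the tests are defined only on a list. To classify a new instance, we insert it into a stored list of samples and run the algorithm on that list.

\section{Consistency}

Each oracle gives a consistent learner for its benchmark, and each is necessary.

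\begin{theorem}\label{thm:measure}
Suppose $\cG$ has VC dimension $\poly(M)$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\cG$ has an efficient meter.
\item[(b)] There is an efficient $(\cG,\cG)$-learner for every choice of metrics satisfying Assumption~\ref{ass:metric}.
\item[(c)] There is an efficient $(\cG,\cG)$-learner for binary demographic parity.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:agnostic}
For any family $\cG$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\cG$ has an efficient agnostic learner.
\item[(b)] There is an efficient $(\cG,\Ga)$-learner for every choice of metrics satisfying Assumption~\ref{ass:metric}.
\item[(c)] There is an efficient $(\cG,\Ga)$-learner for binary demographic parity at $\nu=0$.
\end{enumerate}
The reductions have polynomial overhead, preserve $M$, and change the accuracy by a constant factor. They therefore also apply to superpolynomial running times.
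\end{theorem}

Conjunctions are agnostically learnable in time $2^{\widetilde O(M^{1/3}\log(1/\varepsilon))}$ \citep{DKR25}. For fixed confidence, that much time therefore suffices to be fair on all $3^M$ groups and as accurate as the intersectional optimum. At $\nu=0$ this is also the gerrymandering optimum, since every singleton is a conjunction. A polynomial bound would imply polynomial-time learning of DNF formulas \citep{KSS94}.

The two theorems describe different problems. If the vectors in $\cA$ have a bounded number of ones, then $|\cA|=\poly(M)$, and a table of empirical majorities agnostically learns every family. For a large enough constant bound, Theorem~\ref{thm:converse} still excludes an efficient $(\Gg,\Gg)$-learner unless $\NP\subseteq\BPP$.

\begin{remark}[Plugin estimates]\label{rem:plugin}
Our learners use only unlabeled instances and $\eta$. Suppose that we have a fixed estimate with $\E\|\hat\eta(X)-\eta(X)\|_1\le\Delta$. Substituting it changes every $\C_g[h]$, and $\C[h]$, by at most $\Delta$ in $\|\cdot\|_1$. Hence it changes $\cE$ by at most $\rho\Delta$ and $\cV$ by at most $(1+\rho)\Delta$. Running either learner with $\hat\eta$ and tolerance $\nu+(1+\rho)\Delta$ gives violation at most $\nu+\varepsilon+2(1+\rho)\Delta$ and excess error at most $\varepsilon+2\rho\Delta$.
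\end{remark}

\subsection{Additional Related Work}

Weak agnostic learning of conjunctions was shown $\NP$-hard with conjunctions as hypotheses by \citet{Feldman06}, with halfspaces by \citet{FGRW12}, and with Boolean functions of constantly many halfspaces by \citet{GS21}. Theorem~\ref{thm:hard} covers these classes together with every class of size $2^{O(M)}$, at the price of a randomized reduction. \citet{ABX08} give barriers to $\NP$-hardness when hypotheses are entirely unrestricted.

Our reduction borrows several ideas. Combining secret sharing with random tables to defeat all short programs is due to \citet{Hirahara22}, whose targets are parities. Moment-matching distributions separated by an OR appear in \citet{FGRW12}, and as secret sharing schemes in \citet{BIVW16}. Lemma~\ref{lem:junta} is a replacement argument in the style of \citet{MOO10}. Pairing regularity with large deviations follows \citet{CV11}. What we add is the two-level sharing with one common table for all labels of a vertex, which keeps the target a conjunction while making the number of attributes small relative to the entropy of the tables.

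\citet{Kearns18} relate auditing to weak agnostic learning, and \citet{HKRR18} prove a similar equivalence for multicalibration. Algorithm~\ref{alg:main} belongs to the family of primal--dual methods of \citet{Agarwal18}, \citet{Narasimhan18} and \citet{Yang20}. Lemma~\ref{lem:meter} uses the isolation technique of \citet{KS01}. Learning from an oracle that returns no hypothesis, by including the test point in the sample, appears in \citet{DG24}. The converse in Theorem~\ref{thm:agnostic} uses the refutation argument of \citet{KL18} and the boosting of \citet{Feldman10}.

\section{Conclusion}

Overlapping groups can permit more accurate fair classifiers than intersectional groups do, but no efficient learner can guarantee the improvement unless $\NP\subseteq\BPP$. Requiring the benchmark to be fair on any other family of size $2^{O(M)}$ does not change this. The Bayes optimum is attainable precisely for families whose violations can be measured, and the intersectional optimum precisely for families that can be agnostically learned. These are worst-case statements and leave room for heuristics that succeed on real data. The main open question is whether the intersectional optimum can be matched on the gerrymandering groups in quasipolynomial time.

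\newpage
\appendix
\section*{Appendix}

\section{Bayes optimal}

This section proves Theorem~\ref{thm:hard}. Its notation is local to the section. We may assume that $\xi\le1/2$ is rational.

\subsection{The reduction}

A Label Cover instance is a biregular bipartite graph $(U,V,E)$ with a map $\pi_{uv}:\Sigma\to\Sigma'$ for each edge. A labeling $\sigma$ assigns elements of $\Sigma'$ to $U$ and elements of $\Sigma$ to $V$. It satisfies the edge $uv$ if $\pi_{uv}(\sigma(v))=\sigma(u)$. The \emph{value} is the largest fraction of edges that a labeling satisfies.

\begin{fact}[\citealp{ALMSS98,Raz98,Feige98}]\label{fact:lc}
For every $s_0>0$ there is a polynomial-time reduction from 3-SAT to Label Cover, with alphabet sizes and degrees bounded in terms of $s_0$, that sends satisfiable formulas to instances of value $1$ and unsatisfiable formulas to instances of value at most $s_0$.
\end{fact}

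\begin{lemma}[Sharing a bit by an OR]\label{lem:share}
For rational $\epsilon\in(0,1/2]$ there are $D\ge3$ and rational distributions $\cD_0,\cD_1$ on $\{0,1\}^D$ with the following properties. Every coordinate has mean $\epsilon/2$. Every pair of coordinates has the same law under both distributions. Under $\cD_b$, the OR of the coordinates equals $b$ with probability at least $1-\epsilon$.
\end{lemma}

\begin{proof}
Draw $\theta$, and then $D$ independent Bernoulli$(\theta)$ bits. For $\cD_0$, let $\theta=1/2$ with probability $\epsilon$ and $\theta=0$ otherwise. For $\cD_1$, let
\[
\theta=\frac{\epsilon/4}{1-\epsilon/2}\quad\text{with probability}\quad\frac{(1-\epsilon/2)^2}{1-3\epsilon/4}\le1,
\]
and $\theta=1$ otherwise. In both cases $\E(1-\theta)=1-\epsilon/2$ and $\E(1-\theta)^2=1-3\epsilon/4$. This proves the claims about marginals. Under $\cD_0$ the OR is $1$ with probability at most $\epsilon$. Under $\cD_1$ it is $0$ with probability at most $(1-\epsilon/4)^D$, so $D=\lceil(4/\epsilon)\ln(1/\epsilon)\rceil$ suffices.
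\end{proof}

Apply the lemma with $\epsilon=\xi/3$ to get the \emph{outer} distributions $\cD_b$ on $D$ bits. Apply it with $\epsilon=\xi/(3D)$ to get the \emph{inner} distributions $\cD'_b$ on $D'$ bits. Put
\[
k=DD',\qquad p=\frac{\xi}{6D},\qquad\gamma=\frac{\xi}{3k}.
\]
These numbers depend only on $\xi$. Take a Label Cover instance from Fact~\ref{fact:lc}, with $s_0$ to be chosen. Let $\mu$ be the product Bernoulli$(p)$ distribution on $\Omega=\{0,1\}^\Sigma$.

The set of \emph{parties} is $\cS=[D]\times[D']\times V$. Let $\lambda$ be a large integer such that every $\lambda\mu(x)$ is an integer. Independently for each party $s$, choose a uniformly random table $T_s:[\lambda]\to\Omega$ in which each $x$ occurs exactly $\lambda\mu(x)$ times. The tables are the only coins of the reduction. The attributes are the pairs $(s,\ell)\in\cS\times[\lambda]$, so $M=\lambda|\cS|$.

A sample from $Q_b$ is generated as follows.
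\begin{enumerate}
\item Choose $e=(u,v_1,\dots,v_D)$, where $u$ is uniform and the $v_j$ are independent uniform neighbors of $u$. The $k$ distinct parties $(j,c,v_j)$ are \emph{active}.
\item Independently for each $\beta\in\Sigma'$, draw $(y_j(\beta))_{j\in[D]}\sim\cD_b$. Set $Y_j=y_j\circ\pi_{uv_j}\in\Omega$.
\item Independently for each $j$ and each $\alpha\in\Sigma$, draw $(X'_{j,c}(\alpha))_{c\in[D']}\sim\cD'_{Y_j(\alpha)}$.
\item Obtain $X$ from $X'$ by independently replacing each bit, with probability $\gamma$, by a fresh Bernoulli$(p)$ bit. The active party $s=(j,c,v_j)$ holds the row $X_s=X_{j,c}\in\Omega$.
\item Each active party independently chooses $\ell_s$ uniformly from $T_s^{-1}(X_s)$. The output has ones exactly at the $k$ attributes $(s,\ell_s)$.
\end{enumerate}
Given $e$, $b$ and all the $Y_j$, each single row $X'_s$ or $X_s$ has law $\mu$. Hence each $\ell_s$ is uniform. The distributions can be listed in time polynomial in $\lambda$ and the size of the instance.

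\begin{proof}[Proof of Theorem~\ref{thm:hard}(a)]
Let $\sigma$ satisfy all edges. Let $g$ be the conjunction requiring the attribute $(s,\ell)$ to be zero whenever $s=(j,c,v)$ and $T_s(\ell)$ has a one in coordinate $\sigma(v)$. On a sample,
\[
1-g=\bigvee_{j,c}X_{j,c}(\sigma(v_j)).
\]
Step 4 changes one of these $k$ bits with probability at most $\xi/3$. Except with further probability $\xi/3$, for every $j$ we have $\bigvee_cX'_{j,c}(\sigma(v_j))=Y_j(\sigma(v_j))=y_j(\sigma(u))$. Finally, $\bigvee_jy_j(\sigma(u))=b$ except with probability $\xi/3$.
\end{proof}

\subsection{Messages with little information}

Let $N_\varrho$ be the noise operator on $L^2(\mu)$ that keeps each coordinate with probability $\varrho$ and resamples it otherwise. Write $N=N_{1-\gamma}$ and $N'=N_{\sqrt{1-\gamma}}$, so $N=N'N'$. The general hypercontractivity theorem \citep[Chapter~10]{OD14} states that $\|N_\varrho f\|_q\le\|f\|_2$ when $q>2$ and $\varrho\le(q-1)^{-1/2}p^{1/2-1/q}$. We can therefore fix $q\in(2,3]$, depending only on $\xi$, such that
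\begin{equation}\label{eq:hyper}
\|N'f\|_q\le\|f\|_2,\qquad\|Nf\|_q\le\|f\|_2.
\end{equation}

\begin{lemma}\label{lem:junta}
For $B\ge1$ and $\zeta>0$ there is $\Lambda=\Lambda(\xi,B,\zeta)$, independent of $\Sigma$, with the following property. Let $f_1,\dots,f_{D'}:\Omega\to[0,B]$. For $Y\in\Omega$, put $\Psi(Y)=\E\prod_cf_c(X_c)$, where the rows are generated from $Y$ by steps 3 and 4. There is a set $I\subseteq\Sigma$ with $|I|\le\Lambda$ such that $|\Psi(Y)-\Psi(Y')|\le\zeta$ whenever $Y$ and $Y'$ agree on $I$.
\end{lemma}

\begin{proof}
Let $\E_\alpha$ average out coordinate $\alpha$ under $\mu$, and let $\partial_\alpha f=f-\E_\alpha f$. Put $u_c=Nf_c$ and $\iota_{c,\alpha}=\|\partial_\alpha N'f_c\|_2^2$. In the orthonormal product basis,
\[
\sum_\alpha\iota_{c,\alpha}=\sum_{S\subseteq\Sigma}|S|(1-\gamma)^{|S|}\hat f_c(S)^2\le B^2/\gamma.
\]
Since $|\partial_\alpha u_c|\le B$ and $\partial_\alpha u_c=N'\partial_\alpha N'f_c$, inequality \eqref{eq:hyper} gives $\|\partial_\alpha u_c\|_3^3\le B\,\iota_{c,\alpha}^{q/2}$.

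We have $\Psi(Y)=\E\prod_cu_c(X'_c)$. Change one bit $Y(\alpha)$, which affects only the law of column $\alpha$ of $X'$, and expand the product using $u_c=\E_\alpha u_c+\partial_\alpha u_c$. A term with at most two factors $\partial_\alpha u_c$ depends on at most two bits of that column. The columns are independent, so its expectation is unchanged, by Lemma~\ref{lem:share}. Each row has law $\mu$, so H\"older's inequality bounds the absolute expectation of any other term by $B^{D'}\sum_c\|\partial_\alpha u_c\|_3^3$. Thus $\Psi$ changes by at most
\[
2^{D'+1}B^{D'+1}\sum_c\iota_{c,\alpha}^{q/2}.
\]
Let $I=\{\alpha:\max_c\iota_{c,\alpha}>\kappa\}$, so that $|I|\le D'B^2/(\gamma\kappa)$. Changing bits outside $I$ one at a time changes $\Psi$ by at most $2^{D'+1}B^{D'+3}D'\kappa^{q/2-1}/\gamma$ in total. Choose $\kappa$ so that this is at most $\zeta$.
\end{proof}

Suppose now that every party $s$ has a randomized map from $\Omega$ to a finite set of messages. The map may not depend on $e$. Each active party applies its map independently to $X_s$. Let $\mathcal I_s$ be the mutual information, in nats, between a row with law $\mu$ and the resulting message.

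\begin{lemma}\label{lem:message}
For every $L'$ there is $s_0=s_0(\xi,L')>0$ such that the following holds. If the Label Cover instance has value at most $s_0$ and $|\cS|^{-1}\sum_s\mathcal I_s\le L'$, then every $[0,1]$-valued function of $e$ and the messages has expectations under $b=0$ and $b=1$ that differ by at most $\xi/3$.
\end{lemma}

\begin{proof}
Let $w_s$ be the marginal law of the message of $s$. For $m$ in its support put $f_{s,m}(x)=\P(m\mid x)/w_s(m)$. Given $e$ and $b$, the messages $(m_s)$ of the active parties have probability
\begin{equation}\label{eq:messages}
\prod_sw_s(m_s)\cdot\E_b\prod_sf_{s,m_s}(X_s).
\end{equation}
It suffices to bound the $\ell_1$ distance between these two laws, averaged over $e$.

\emph{Truncation.} Fix $B>1$ and let $\tilde f=f\,\one[f\le B]$. Under the joint law of a row and its message, $\E\ln f=\mathcal I_s$. The negative part of $\ln f$ has mean at most $1$, because $t\ln(1/t)\le1$. Hence $\P(f>B)\le(\mathcal I_s+1)/\ln B$. Each $v_j$ is uniform on $V$. So replacing $f$ by $\tilde f$ in \eqref{eq:messages} removes, for each $b$, total mass at most $k(L'+1)/\ln B$ on average over $e$.

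Draw independently one message $m_s\sim w_s$ for \emph{every} party of the instance. The average $\ell_1$ distance between the truncated measures equals
\[
\E_{(m_s)}\E_e\Big|\E_0\prod_{s\text{ active}}\tilde f_{s,m_s}(X_s)-\E_1\prod_{s\text{ active}}\tilde f_{s,m_s}(X_s)\Big|.
\]
Fix these messages.

\emph{Lists.} For each $(j,v)$, apply Lemma~\ref{lem:junta} to the truncated functions of the $D'$ parties $(j,c,v)$. This gives $\Psi_{j,v}$ and a list $I_{j,v}$, neither depending on $e$. The inner expectations above are $\E_b\prod_j\Psi_{j,v_j}(Y_j)$. Setting every $Y_j$ to zero outside $I_{j,v_j}$ changes this product by at most $D\zeta B^k$.

Suppose the sets $\pi_{uv_j}(I_{j,v_j})$ are pairwise disjoint. Then the modified product reads at most one bit of each vector $(y_j(\beta))_j$. These vectors are independent, and their single coordinates have the same law for both values of $b$. So the two expectations are equal. If the sets are not disjoint, the expectations differ by at most $B^k$.

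\emph{Decoding.} Fix $j\ne j'$, and let $\chi$ be the probability over $e$ that the $j$th and $j'$th projected lists intersect. Label each $v$ by a uniform element of $I_{j,v}$. Label each $u$ by choosing a uniform neighbor $v'$ and projecting a uniform element of $I_{j',v'}$. Use arbitrary labels for empty lists. This satisfies an expected fraction at least $\chi/\Lambda^2$ of the edges, so $\chi\le\Lambda^2s_0$.

Altogether the average distance is at most
\[
\frac{2k(L'+1)}{\ln B}+2D\zeta B^k+D^2B^k\Lambda^2s_0.
\]
Choose $B$, then $\zeta$, then $s_0$, to make each term at most $\xi/9$. None of these choices depends on the alphabets.
\end{proof}

\subsection{Simple groups use little information}

Consider a halfspace $t$. On a sample it has the form $\one[\sum_{s\text{ active}}\omega_s(\ell_s)\ge\theta]$. Let $R$ divide $\lambda$. For every party, sort $[\lambda]$ by $\omega_s$, breaking ties arbitrarily, and cut it into $R$ consecutive \emph{bins} of equal size. Let $\tilde t$ be obtained by replacing each $\omega_s(\ell_s)$ by the least weight in its bin.

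\begin{lemma}\label{lem:bins}
For all tables and all $e$ and $b$, we have $\P(t\ne\tilde t\mid e,b)\le k(k+2)R^{1/q-1/2}$.
\end{lemma}

\begin{proof}
Associate with each bin the closed interval spanned by its weights. The intervals of one party have disjoint interiors. Let $[l_s,h_s]$ be the interval selected by $s$. If $t\ne\tilde t$, then $\sum_sl_s<\theta\le\sum_sh_s$.

Let $s$ have the longest selected interval; its length is positive. Let $W$ be the total length of the other selected intervals, and put $z=\theta-\sum_{s'\ne s}l_{s'}$. Then $[l_s,h_s]$ meets $[z-W,z]$ and has length at least $W/k$. At most $k+2$ intervals of $s$ with positive length have these two properties: at most $k$ lie inside $[z-W,z]$, and at most one extends past each end. So the bin of $s$ belongs to a list of at most $k+2$ bins determined by the bins of the other parties.

We bound the probability of this for a fixed $s$. Let $\varphi_i(x)$ be the fraction of $T_s^{-1}(x)$ that lies in bin $i$. Then $0\le\varphi_i\le1$ and $\E_\mu\varphi_i=1/R$. Given all of $X'$, the parties select their bins independently, and $s$ selects bin $i$ with probability $N\varphi_i(X'_s)$. By \eqref{eq:hyper},
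\[
\E\max_iN\varphi_i(X'_s)\le\Big(\sum_i\|N\varphi_i\|_q^q\Big)^{1/q}\le\big(R\cdot R^{-q/2}\big)^{1/q}.
\]
Multiply by $k+2$ and sum over the $k$ active parties.
\end{proof}

A \emph{box} in $[\lambda]^k$ is a product of $k$ subsets of $[\lambda]$. We use the weak regularity lemma of \citet{FK99}, in the following form.

\begin{lemma}\label{lem:regular}
Let $F:[\lambda]^k\to[0,1]$ and $\zeta'>0$. Each axis can be partitioned into at most $2^{1/\zeta'^2}$ parts so that the conditional expectation $\bar F$ on the product partition satisfies $|\E[(F-\bar F)\one_H]|\le\zeta'$ for every box $H$. Expectations are uniform.
\end{lemma}

\begin{proof}
Start with the trivial partitions. If a box violates the bound, refine each axis by the corresponding side of the box. This raises $\E\bar F^2$ by more than $\zeta'^2$, so it happens at most $1/\zeta'^2$ times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(b)]
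\emph{Parameters.} Choose $R$ with $Lk(k+2)R^{1/q-1/2}\le\xi/6$. Put $L'=L+2+L\ln R$ and take $s_0$ from Lemma~\ref{lem:message}. This bounds the alphabets and degrees by constants. Put $\Gamma=p^{-k|\Sigma|}$ and $\zeta'=\xi/(6\Gamma R^{Lk})$.

\emph{Partitions fixed before the tables.} Let $\cF$ witness that $\cG'$ is $L$-simple, and fix $F\in\cF$. For each $e$ and $o\in\{0,1\}^L$, the function $F(\cdot,o)$ is a function of the $k$ active positions $\ell_s$. Apply Lemma~\ref{lem:regular} to it, obtaining $\bar F_{e,o}$. For each party $s$, let $\Pi^F_s$ be the common refinement of the partitions of its axis, over all $o$ and all $e$ in which $s$ is active. The graph has bounded degree, so $\Pi^F_s$ has at most $P$ parts, for a constant $P$ independent of $\lambda$, $F$ and the formula.

Choose $\lambda$ to satisfy the divisibility conditions, to be at least the length of the formula, and to satisfy $(\lambda+1)^{(P+1)|\Omega|}\le e^\lambda$. A constant multiple of the length will do.

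\emph{The tables are nearly independent of the partitions.} Let $\mathcal J^F_s$ be the mutual information between $T_s(\ell)$ and the part of $\Pi^F_s$ containing $\ell$, for uniform $\ell$. It is determined by the \emph{joint type}, which counts the occurrences of each $x\in\Omega$ in each part. There are at most $(\lambda+1)^{P|\Omega|}$ joint types.

We use two standard bounds \citep[Chapter~11]{CT06}. A sequence of $n$ independent draws from $\mu$ has empirical law $\mu'$ with probability at most $e^{-n\,\mathrm{KL}(\mu'\|\mu)}$. A sequence of $\lambda$ draws has empirical law exactly $\mu$ with probability at least $(\lambda+1)^{-|\Omega|}$. Our table is a sequence of independent draws conditioned on the latter event. Applying the first bound in each part, a given joint type with mutual information $\mathcal J$ has probability at most $(\lambda+1)^{|\Omega|}e^{-\lambda\mathcal J}$. The tables are independent, so
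\[
\P\Big(\exists F\in\cF:\ \sum_s\mathcal J^F_s>(L+2)|\cS|\Big)\le e^{LM}(\lambda+1)^{(P+1)|\Omega||\cS|}e^{-(L+2)M}\le e^{-M}.
\]
Fix tables outside this event.

\emph{Simulation by messages.} Take any $g=F(\cdot,t_1,\dots,t_L)\in\cG'$. The choice of $F$ and of the halfspaces may depend on the tables. Let party $s$ draw $\ell_s$ from $X_s$ as in step 5. Its message is the part of $\Pi^F_s$ containing $\ell_s$, together with the bin of $\ell_s$ for each halfspace. This map does not depend on $e$, and $\mathcal I_s\le\mathcal J^F_s+L\ln R$. So the average of the $\mathcal I_s$ is at most $L'$.

Replace each $t_i$ by $\tilde t_i$. By Lemma~\ref{lem:bins}, this changes $Q_b(g)$ by at most $\xi/6$. Next replace $F(\cdot,o)$ by $\bar F_{e,o}$, where $o=(\tilde t_1,\dots,\tilde t_L)$. To bound this second change, fix $e$ and $b$, and let $P_{e,b}$ be the law of the $k$ rows. The density of the positions relative to the uniform law on $[\lambda]^k$ is
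\[
\sum_{x\in\Omega^k}\frac{P_{e,b}(x)}{\prod_s\mu(x_s)}\prod_s\one[T_s(\ell_s)=x_s].
\]
This is a nonnegative combination of boxes with total coefficient at most $\Gamma$. The $R^{Lk}$ choices of bins also define boxes, on each of which $o$ is constant. An intersection of boxes is a box. So the second change is at most $\Gamma R^{Lk}\zeta'=\xi/6$.

What remains is a $[0,1]$-valued function of $e$ and the messages. Lemma~\ref{lem:message} gives
\[
|Q_0(g)-Q_1(g)|\le2(\xi/6+\xi/6)+\xi/3=\xi.\qedhere
\]
\end{proof}

\section{Gerrymandering vs.\ intersectional group fairness}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Conjunctions are halfspaces, so after increasing $L$ by one we may assume $\Gg\subseteq\cG'$. Apply Theorem~\ref{thm:hard} with $\xi=\varepsilon/2^m$ and with $2^mL+1$ in place of $L$. Build an encoding with $2^mM$ attributes, divided into one block for each $B\subseteq[m]$. Given $c$, draw the blocks independently. Block $B$ has law $Q_0$ if $c\in B$, and law $Q_1$ otherwise. The encoding has polynomial size, and every attribute vector has $2^mk$ ones.

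\emph{Satisfiable formulas.} Let $g_B$ be the conjunction of Theorem~\ref{thm:hard}(a), applied to block $B$. It differs from $\one[c\in B]$ with probability at most $\xi$. Given a classifier $h$, put $\bar h(z,c)=\E[h(z,c,A)\mid z,c]$. The vector $A$ is independent of $(z,y)$ given $c$. Hence $\C[\bar h]=\C[h]$ and $\|\C_B[\bar h]-\C_{g_B}[h]\|_1\le\xi$. If $\cV_{\Gg}(h)\le\nu$, then $\bar h$ has violation at most $\nu+\varepsilon$ on every $B\subseteq[m]$. Therefore $\cE(h)=\cE(\bar h)\ge\cE_{\mathrm{int}}(\nu+\varepsilon)$.

\emph{Unsatisfiable formulas.} Restrict the members of $\cG'$ by fixing all blocks but one to vectors with $k$ ones, in every possible way. Halfspaces restrict to halfspaces. The functions $F$ have at most $e^{2^mLM}2^mM^{k2^m}$ restrictions. For large $M$, the restricted family is therefore $(2^mL+1)$-simple, and it does not depend on the tables. With probability at least $1-e^{-M}$, Theorem~\ref{thm:hard}(b) applies to all its members. Changing the law of one block at a time then gives
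\[
|\P(A\in g\mid c)-\P(A\in g\mid c')|\le2^m\xi=\varepsilon\qquad\text{for all }g\in\cG',\ c,c'\in[m].
\]
Let $h_0(z,c)$ minimize $\cE$ for $P_0$ without constraints. The averaging above shows that it is also optimal for the encoding. Put $d_c=\ip{\Phi_j(\C[h_0]),\C_{\{c\}}[h_0]}$. Then $\sum_c|d_c|\le1$, and $\sum_cd_c=0$ by Assumption~\ref{ass:metric}. Consequently
\[
\big|\ip{\Phi_j(\C[h_0]),\C_g[h_0]}\big|=\Big|\sum_c\big(\P(A\in g\mid c)-\P(A\in g\mid c=1)\big)d_c\Big|\le\varepsilon,
\]
which is property (i).

\emph{Deciding the formula.} Suppose that only finitely many of these encodings satisfy both (i) and (ii). For long unsatisfiable formulas, the algorithm then has error below $\cE_{\mathrm{int}}(\nu+\varepsilon)-\varepsilon$ with probability at least $1/2-e^{-M}$. For satisfiable formulas, it has error below $\cE_{\mathrm{int}}(\nu+\varepsilon)$ with probability at most $0.1$. The threshold is a fixed constant, and $\cE(h)$ can be estimated within $\varepsilon/4$ by sampling. Repetition decides 3-SAT with bounded error.
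\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dp}]
Predict with the unconstrained Bayes classifier with probability $4\nu$, and with a fair coin otherwise. This multiplies every covariance by $4\nu$, so the violation is at most $\nu$. On a benign instance the error is $(1-4\nu)/2$.

For the lower bound, let $P_0$ have $y=c$ uniform on $\{0,1\}$. A classifier with $h(1)-h(0)=d$ has error $(1-d)/2$ and violation $|d|/4$. Hence $\cE_{\mathrm{int}}(\nu')=\max(0,1/2-2\nu')$. Apply Theorem~\ref{thm:converse} with $\varepsilon/3$.

Finally, a $(\Gg,\Gg)$-learner run with tolerance and accuracy $0.01$ ensures violation at most $0.02$ on every instance, since constant classifiers are feasible. It has error at most $0.01$ on instances that are benign for $\varepsilon=0.01$. This contradicts the lower bound.
\end{proof}

\section{Consistency and Generalization}

We use two consequences of Assumption~\ref{ass:metric}. If $\|\C[h]-\Cb\|_1\le\theta$, then for every $f$ with values in $[-1,1]$,
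\begin{equation}\label{eq:linear}
|\E r^h_j|\le\theta,\qquad\big|\E[f\,r^h_j]-\ip{\Phi_j(\C[h]),\C_f[h]}\big|\le\rho\theta.
\end{equation}
The first holds because $\E r^h_j=\ip{\Phi_j(\Cb),\C[h]-\Cb}$. The second is the Lipschitz condition.

\begin{lemma}\label{lem:loop}
Run Algorithm~\ref{alg:main} on any distribution of instances. Suppose that all estimates are accurate and all tests satisfy \eqref{eq:oracle}.
\begin{enumerate}
\item[(a)] A returned classifier has $\|\C[h]-\Cb\|_1\le6\tau$ and $|\E[g\,r^h_j]|\le\nu+15\rho\tau$ for all $g\in\cG$ and all $j$.
\item[(b)] Suppose some $h^*$ has $\|\C[h^*]-\Cb\|_1\le2\tau$, and $\E[p\,r^{h^*}_j]\le\nu+4\rho\tau$ for every $j$ and every test $p$ obtained. Then the algorithm does not fail.
\end{enumerate}
\end{lemma}

\begin{proof}
On return, $\|\C[h]-\Cb\|_1\le6\tau$ and $\E[p_jr^h_j]\le\nu+8\rho\tau$. Part (a) follows from \eqref{eq:oracle} and \eqref{eq:linear}.

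For (b), let $h^t,w^t$ be the classifier and cost in round $t$. In a confusion update, let $\mathbf W$ be the sign matrix. Then $\ip{\mathbf W,\C[h^t]-\Cb}>4\tau$, while $\ip{\mathbf W,\C[h^*]-\Cb}\le2\tau$. In a fairness update, $\E[p_jr^{h^t}_j]>\nu+6\rho\tau$. In either case $\E[w^t\cdot(h^t-h^*)]>2\tau$.

Fix $x$ and consider the total weight $\sum_l\prod_{t\le T}(1-\tau w^t_l(x))$. It is at most $K\exp(-\tau\sum_tw^t(x)\cdot h^t(x))$. Since $\ln(1-u)\ge-u-u^2$ for $|u|\le1/2$, it is at least $\exp(-\tau\sum_tw^t_l(x)-\tau^2T)$ for each $l$. Therefore
\[
\sum_{t\le T}w^t(x)\cdot\big(h^t(x)-h^*(x)\big)\le\tau^{-1}\ln K+\tau T.
\]
Taking expectations shows that fewer than $\tau^{-2}\ln K$ updates occur.
\end{proof}

\subsection{Measurement}

\begin{proof}[Proof of Lemma~\ref{lem:meter}]
For $r\in\mathbb R^N$, let $H(r)=\max_pN^{-1}\sum_ip_ir_i$, where $p$ ranges over the vectors $\pm(g(a_i)-\bar g)_i$. We have $H(r)\ge\max_g|\E[g\,r]|-|\E r|$. On $[-2,2]^N$ we have $H(r)=4U_\cG(1/2+r/4)$, so the meter estimates $H$.

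Let $n=\lceil12N^2/\delta\rceil$ and $\kappa=\tau/(2n)$. Add to each $r_i$ an independent uniform element of $\{0,\kappa,\dots,(n-1)\kappa\}$, obtaining $r'$. The entries of every $p$ are multiples of $1/N$ in $[-1,1]$. So, with the other coordinates fixed, $H$ is a convex piecewise linear function of coordinate $i$ with at most $2N$ breakpoints. A breakpoint lies within distance $\kappa$ of $r'_i$ with probability at most $6N/n$. With probability at least $1-\delta/2$, this happens for no $i$. Every maximizer $p$ at $r'$ then satisfies
\[
p_i/N=\big(H(r'+\kappa e_i)-H(r')\big)/\kappa.
\]
Estimate these $N+1$ values of $H$ within $\kappa/(5N^2)$, using medians to make the total failure probability at most $\delta/2$. Rounding the quotients to multiples of $1/N^2$ recovers $p$. Since $\|r'-r\|_\infty\le\tau/2$, we get $\E[p\,r]\ge H(r)-\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:measure}]
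\emph{(a) implies (b).} For a list $\mathbf x=(x_1,\dots,x_N)$, run Algorithm~\ref{alg:main} on the uniform distribution over its positions, with label probabilities $\eta(x_i)$. Use exact averages and the tests of Lemma~\ref{lem:meter}, clipped to $[-1,1]$. Arrange that the probability of any incorrect test in a run is at most $\tau$. Let $S(\mathbf x)_i$ be the output at position $i$, or the uniform vector if the algorithm reports failure. Let $f(\Cb)$ be the probability of reported failure on an i.i.d.\ list.

Fix any $h^*$ with $\cV_\cG(h^*)\le\nu$, and a net point $\Cb^*$ within $\tau$ of $\C[h^*]$. By VC uniform convergence, a list length $N=\poly(M,1/\tau)$, independent of $h^*$, ensures the following with probability at least $1-\tau$. The empirical confusion matrix of $h^*$ is within $\tau$ of $\C[h^*]$, and all empirical means of $g\,r^{h^*}_j$ are within $\tau$ of their expectations. On such a list, \eqref{eq:linear} shows that every $p=\pm(g-\bar g)$ gives $p\,r^{h^*}_j$ an empirical mean of at most
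\[
(\nu+\rho\tau+\tau)+2\tau\le\nu+4\rho\tau.
\]
By Lemma~\ref{lem:loop}(b), $f(\Cb^*)\le2\tau$.

Estimate $f$ within $\tau$ at all net points, with total failure probability $\delta/2$. Among the points with estimate at most $3\tau$, choose $\Cb$ minimizing $\psi$. Then $f(\Cb)\le4\tau$. Since $h^*$ was arbitrary, $\psi(\Cb)\le\cE^*_\cG(\nu)+\rho\tau$.

For a stored list $\mathbf x$, define a classifier $h_{\mathbf x}$ as follows. Given $x$, overwrite a uniformly random position of $\mathbf x$ with $x$, run $S$, and predict according to its output at that position. Let $\bar h=\E_{\mathbf x}h_{\mathbf x}$. Overwriting a position of an i.i.d.\ list by a fresh instance leaves it i.i.d. So for every bounded vector function $w$,
\[
\E[w(X)\cdot\bar h(X)]=\E\Big[\frac1N\sum_iw(x_i)\cdot S(\mathbf x)_i\Big].
\]
The conclusions of Lemma~\ref{lem:loop}(a) hold on the list except with probability $5\tau$. Hence, for every $g$ and $j$,
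\[
\|\C[\bar h]-\Cb\|_1\le16\tau,\qquad|\E[g\,r^{\bar h}_j]|\le\nu+20\rho\tau.
\]
Output the uniform mixture $h$ of $h_{\mathbf x}$ over $n=\lceil4K/(\delta\tau)^2\rceil$ independent stored lists. The expected value of $\E_X\|h(X)-\bar h(X)\|_1$ is at most $\sqrt{K/n}$. By Markov's inequality this distance is at most $\tau$ with probability $1-\delta/2$. The two bounds then hold for $h$ with $17\tau$ and $\nu+21\rho\tau$. By \eqref{eq:linear},
\[
\cV_\cG(h)\le\nu+38\rho\tau,\qquad\cE(h)\le\cE^*_\cG(\nu)+18\rho\tau.
\]

\emph{(b) implies (c)} by specialization.

\emph{(c) implies (a).} Given $(a_i,q_i)_{i\le N}$, choose $i$ uniformly, put $A=a_i$, draw $Z\sim\mathrm{Bernoulli}(q_i)$ and put $Y=Z$. The function $\eta$ is known. The classifier $h_0(z,a)=z$ has zero error and violation $U_\cG(q)$. Since $|g-\E g|\le1$, every $h$ satisfies
\begin{equation}\label{eq:lip}
|\cV_\cG(h)-\cV_\cG(h_0)|\le\E|h-h_0|=\cE(h).
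\end{equation}
Run the learner with parameters $\nu,\varepsilon$. If $U_\cG(q)\le\nu$, its output has error at most $\varepsilon$. If $U_\cG(q)>\nu+4\varepsilon$, then \eqref{eq:lip} forces error above $3\varepsilon$. Sampling distinguishes these cases. Let $\nu$ run over the multiples of $\varepsilon$ in $[0,1]$, and output the least one for which the estimated error is at most $2\varepsilon$. With suitably small failure probabilities, the output is within $4\varepsilon$ of $U_\cG(q)$ with probability at least $2/3$.
\end{proof}

\subsection{Agnostic learning}

\begin{proof}[Proof of Theorem~\ref{thm:agnostic}]
\emph{(a) implies (b).} Run Algorithm~\ref{alg:main} on the population for each net point, using fresh samples for every estimate and oracle call. There are polynomially many of these, so their total failure probability can be made at most $\delta$. Among the runs that return a classifier, choose one minimizing $\psi(\Cb)$.

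Suppose $\cV_{\Ga}(h^*)\le\nu$ and $\|\C[h^*]-\Cb^*\|_1\le\tau$. Every test is $\pm f$ with $f\in\Ga$. So in the run for $\Cb^*$, inequality \eqref{eq:linear} gives $\E[p\,r^{h^*}_j]\le\nu+\rho\tau$, and this run returns a classifier. By Lemma~\ref{lem:loop}(a) and \eqref{eq:linear}, the chosen classifier satisfies
\[
\cV_\cG(h)\le\nu+21\rho\tau,\qquad\cE(h)\le\cE^*_{\Ga}(\nu)+7\rho\tau.
\]

\emph{(b) implies (c)} by specialization.

\emph{(c) implies (a).} Fix $\gamma\in(0,1)$. We first construct a tester for samples $(A,S)$ with $S\in\{-1,1\}$. Put $Z=Y=(1+S)/2$ and run the learner with $\nu=0$, $\varepsilon=\gamma/8$ and $\delta=0.05$. Estimate its error and $\E S$ within $\gamma/16$, with failure probability $0.05$. Accept if the estimated error is at most $3\gamma/16$ and the estimate of $\E S$ is at most $\gamma/16$ in absolute value. Let $n$ be the number of samples used.

If $S$ is a fair coin independent of $A$, then $h_0=z$ has zero error and zero intersectional violation. So the tester accepts with probability at least $0.9$. For any distribution, if the learner and the estimates succeed and the tester accepts, then $\cE(h)\le\gamma/4$ and $|\E S|\le\gamma/8$. By \eqref{eq:lip}, $\cV_\cG(h_0)\le3\gamma/8$, so $|\E[g(A)S]|\le7\gamma/8$ for all $g\in\cG$. Hence the tester accepts with probability at most $0.1$ whenever
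\begin{equation}\label{eq:corr}
\max_{g\in\cG\cup\{\cA\}}|\E[g(A)S]|\ge\gamma.
\end{equation}

Next we obtain a weak predictor. Choose $i\in[n]$ uniformly. Fill the positions before $i$ with true samples, and those after $i$ with samples whose signs are replaced by fair coins. Fix all coins of the tester. Let $f(a)\in\{-1,0,1\}$ be the acceptance bit with $(a,-1)$ in position $i$, minus the acceptance bit with $(a,1)$ there. Under \eqref{eq:corr}, telescoping over $i$ shows that $\E[f(A)S]$ has mean at least $1.6/n$ over the choice of $f$. It is at most $1$, so it is at least $1/n$ with probability at least $0.6/n$.

Finally, let $(A,B)$ be an agnostic learning problem, with labels written as $B\in\{-1,1\}$. Put $\beta=\min(\gamma,1/n)$ and maintain $v:\cA\to[-1,1]$, initially zero. In each round, draw signs $S$ with conditional mean $(B-v(A))/2$. Generate $O(n\log(2/\beta))$ functions $f$ as above, and add $-\sgn v$ as a further candidate, with $\sgn0=1$. Estimate each $\E[f\,(B-v)]$ within $\beta/4$. If some estimate is at least $3\beta/4$, replace $v$ by $v+\beta f/2$, clipped to $[-1,1]$. Otherwise stop.

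When the estimates are accurate, an update lowers $\E(B-v)^2$ by at least $\beta^2/4$, so there are at most $4/\beta^2$ updates. With probability at least $2/3$, all estimates are accurate, and each round in which \eqref{eq:corr} holds produces a candidate with $\E[f\,(B-v)]\ge2/n$. On stopping, we therefore have
\[
|\E[g\,(B-v)]|<2\gamma\ \text{ for all }g\in\cG\cup\{\cA\},\qquad\E[\sgn(v)(B-v)]>-\gamma.
\]
For every $g\in\cG$ it follows that
\[
\E[\sgn(v)B]\ge\E|v|-\gamma\ge\E[(2g-1)v]-\gamma\ge\E[(2g-1)B]-7\gamma.
\]
Thus $\sgn v$ has excess error at most $3.5\gamma$. Evaluating $v$ requires two runs of the tester per update, on stored samples, so the overhead is polynomial.
\end{proof}

\end{document}
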